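# THE COMPLEXITY OF FEASIBLE METHODS FOR LARGE BOUND-CONSTRAINED NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that solve $n$ nonlinear equations over a box and evaluate the system at feasible points only. The initial residual norm is at most one. The Jacobian is $L$-Lipschitz, lies within distance $\theta$ of the identity, and has inverse bounded by $K$. The projected gradient of the least-squares merit function has norm at least $\sigma$ times the residual norm. For every $\theta>1$ and every $K$ large enough in terms of $\theta$, we show that reducing the residual norm to $1/2$ costs $\Theta(L/\sigma^2)$ Jacobians in the worst case, and $\Theta(nL/\sigma^2)$ Jacobian-vector products when the transpose is unavailable. The lower bounds cover all randomized methods and hold for $L\ge C$, $\sigma\le c/\log^3L$ and $n\ge C\log^2(L/\sigma^2)$, with $c,C$ depending on $\theta$. They are attained by systems with a single bound, an interior solution, and Newton equations that GMRES solves in two steps. For $\theta\le1$ the cost is bounded independently of $n$, $L$ and $\sigma$.

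**Key words.** bound-constrained nonlinear systems, Newton-Krylov methods, transpose-free methods, feasible methods, oracle complexity.

**1. Introduction.** In many large models the unknowns must respect bounds, and the equations lose their meaning when a bound is violated. One then has to solve

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{1.1}$$

where $F$ takes values in $\mathbb R^n$ and may be evaluated in $\Omega$ only.

Without bounds, Newton-Krylov methods can be globalized using only values of $F$ and products $F'(x)z$ [4, 5]. If the Jacobians are Lipschitz, uniformly invertible and easy for the Krylov solver, the number of products does not grow with $n$.

With bounds, the Newton direction may leave $\Omega$ at once. The usual safeguard is a scaled or projected gradient step for $f=\frac12\|F\|^2$ [2, 3, 7], which requires the transposed product $F'(x)^TF(x)$. Derivative-free schemes exist, with convergence to a solution under further conditions [11]. Bellavia and Morini [3] observe that the transposed product keeps their subspace trust-region method from being matrix-free. They also express the opinion that the technique of [4, 5] is hard to carry over to (1.1). This raises two questions. Can some other method recover the efficiency of the unconstrained case? And can Newton steps, or even whole Jacobians, improve on the global guarantee given by gradient steps?

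In this paper we answer both questions negatively in the worst case. We consider problems with $\|F(x_0)\|\le1$ such that $F'$ is $L$-Lipschitz, $\|F'-I\|\le\theta$, $\|F'^{-1}\|\le K$, and the projected gradient of $f$ has norm at least $\sigma\|F\|$. The last condition makes every stationary point a solution, so the difficulty does not come from spurious local minimizers. Let $\theta>1$, let $K$ be large enough in terms of $\theta$, and suppose that

$$L\ge C,\qquad 0<\sigma\le c/\log^3L,\qquad n\ge C\log^2(L/\sigma^2).\tag{1.2}$$

We prove that a feasible method which reaches $\|F\|\le\frac12$ with probability at least $\frac12$ on all such problems, using $N_1$ Jacobian-vector products and $N_2$ Jacobians, must have

$$N_2+N_1/n> cL/\sigma^2 .$$

Projected gradient steps attain this bound up to a constant factor. Hence a whole Jacobian is worth no more than one transposed product, and a transpose-free method cannot beat rebuilding the Jacobian column by column at every step. The hard systems need only one finite bound, and their Jacobians are rank-one modifications of $I$. A single evaluation outside the box would determine their solution.

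Earlier lower bounds have other sources of difficulty. Transpose-free linear solvers need $\Omega(n)$ products [8], see also [9], but on matrices for which GMRES is slow. Bounds of Polyak-Łojasiewicz type are known for unconstrained minimization [17] and for Gauss-Newton methods on underdetermined systems [16]. Su, Zhang and Zhao [14] give an exponential bound for deterministic methods that seek a critical point, promised to be feasible, of a uniformly nondegenerate function. For $\epsilon$-stationary points of a scalar function, Carmon et al. [6] show that $\Omega(\epsilon^{-2})$ gradients are needed, and this exponent persists in fixed dimension [13, 19]. Xia and Yuan [15] show that $\Omega(n\epsilon^{-2})$ exact values are needed when $n$ is at least of order $\epsilon^{-2}\log(1/\epsilon)$. Noisy values on a ball are treated in [18], in logarithmic dimension.

We borrow from [6] the idea of a chain of hidden directions behind flat gates, and from [15, 18] the idea of charging for each direction separately. Recursion over scales appears in [13]. Two ingredients are specific to this paper. The first is a chain organized as a Fibonacci counter. It fits in polylogarithmic dimension and keeps a bounded gradient as $L$ grows. The second is an embedding of this chain in a face of $\Omega$, for a well-conditioned square system with no spurious stationary point.

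The problem class and the upper bounds are given in §2. The hard problems are built in §3 and analyzed in §4. Consequences for Newton-Krylov methods are drawn in §5.

**1.1. Notation.** Norms are 2-norms, $e_1$ is the first coordinate vector, and $P_\Omega$ is the projection onto $\Omega$. The normal cone of $\Omega$ at $x$ is $N_\Omega(x)$. We write $F_k=F(x_k)$ and $f_k=f(x_k)$. We set $\omega=(1+\sqrt5)/2$ and fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$.

**2. Preliminaries.** The box $\Omega$ has nonempty interior and contains the starting point $x_0=0$. Its bounds may be infinite. Stationarity for the minimization of $f$ over $\Omega$ is measured by the norm of the projected gradient,

$$\chi(x)=\min\{\|\nabla f(x)+z\|: z\in N_\Omega(x)\}.$$

By the definition of the normal cone,

$$\nabla f(x)^T(x-x')\le\chi(x)\|x-x'\|,\qquad x,x'\in\Omega.\tag{2.1}$$

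Let $\theta>0$, $K,L\ge1$ and $\sigma\in(0,1]$. The class $\mathcal P(\Omega,\theta,K,L,\sigma)$ consists of the maps $F$, continuously differentiable near $\Omega$, that satisfy $\|F(0)\|\le1$ and the following.

Assumption 1: $F'$ is Lipschitz continuous on $\Omega$ with constant $L$.

Assumption 2: $\|F'(x)-I\|\le\theta$ and $\|F'(x)^{-1}\|\le K$ on $\Omega$.

Assumption 3: $\chi(x)\ge\sigma\|F(x)\|$ on $\Omega$.

At interior points Assumption 2 already gives $\chi\ge\|F\|/K$. Thus $\sigma$ measures the effect of the bounds.

A *forward query* at $(x,z)\in\Omega\times\mathbb R^n$ returns $F(x)$ and $F'(x)z$. A *full query* at $x\in\Omega$ returns $F(x)$ and $F'(x)$, and so covers any transposed product. A *feasible method* makes queries and then outputs a point of $\Omega$. Each of its decisions is a measurable function of the previous answers and of a random seed. Arithmetic is exact and free. The method has *budget* $(N_1,N_2)$ if, on every sequence of answers, it makes at most $N_1$ forward and $N_2$ full queries.

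The upper bounds follow from standard arguments; see [10] for the first one.

THEOREM 2.1. *Let $F\in\mathcal P(\Omega,\theta,K,L,\sigma)$ and $\epsilon\in(0,\frac12]$. Then $F$ has a zero in $\Omega$, and the following hold.*

*(i) A projected gradient method reaches $\|F_k\|\le\epsilon$ in $O(L/\sigma^2+\log(1/\epsilon))$ iterations, with a constant depending on $\theta$ and $K$ only. An iteration needs one value of $F$ and one transposed product, or else $n$ forward queries.*

*(ii) If $\theta\le1$, then $O(K^2\log(K/\epsilon))$ feasible evaluations of $F$ suffice.*

*Proof.* Let $\lambda_k=(1+\theta)^2+L\|F_k\|$. Then $\|\nabla f(x)-\nabla f(x_k)\|\le\lambda_k\|x-x_k\|$ for $x\in\Omega$. Set $x_{k+1}=P_\Omega(x_k-\nabla f(x_k)/\lambda_k)$. The vector $\lambda_k(x_k-x_{k+1})-\nabla f(x_k)$ belongs to $N_\Omega(x_{k+1})$, so $\chi(x_{k+1})\le2\lambda_k\|x_{k+1}-x_k\|$ and

$$f_k-f_{k+1}\ge\frac{\lambda_k}2\|x_{k+1}-x_k\|^2\ge\frac{\chi(x_{k+1})^2}{8\lambda_k}\ge\frac{\sigma^2}{4\lambda_k}f_{k+1}.\tag{2.2}$$

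Hence $f_k$ and the steps decay geometrically, and $x_k$ converges to a zero of $F$. Reducing $\|F_k\|$ from $2^{-i}$ to $2^{-i-1}$ takes $O((1+2^{-i}L)/\sigma^2)$ iterations. Therefore $\|F_k\|<1/(4K^2L)$ after $O(L/\sigma^2)$ iterations.

Now let $x\in\Omega$ satisfy $\|F(x)\|<1/(4K^2L)$. For $x'\in\Omega$ in the closed ball of radius $1/(KL)$ about $x$ we have $\|F(x')-F(x)\|\ge\|x'-x\|/(2K)$. On the bounding sphere this gives $\|F(x')\|>\|F(x)\|$. So a minimizer $x^*$ of $f$ over the feasible part of the ball has $\chi(x^*)=0$. It follows that $F(x^*)=0$ and $\|x-x^*\|\le2K\|F(x)\|$. Then

$$\|F'(x)(x-x^*)-F(x)\|\le\tfrac L2\|x-x^*\|^2\le\tfrac12\|F(x)\|,$$

and (2.1) yields $\chi(x)\ge\|F(x)\|/(4K)$. From this stage on, (2.2) holds with $1/(4K)$ in place of $\sigma$ and with $\lambda_k\le(1+\theta)^2+1$. This proves (i).

If $\theta\le1$, then $2z^TF'z\ge\|F'z\|^2$ for all $z$, whence $\|I-\frac12F'\|^2\le1-1/(4K^2)$. Thus $x\mapsto P_\Omega(x-\frac12F(x))$ contracts $\Omega$ by the factor $1-1/(8K^2)$. Its fixed point is the zero of $F$ and has norm at most $4K^2$. Since $\|F'\|\le2$, (ii) follows. $\square$

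**3. A family of hard problems.** We first build a scalar function $G$ on $\mathbb R^{n-1}$ that hides a long list of unit vectors, called keys. A key can be learned only at points close to the preceding key. We then build $F$ from $G$ so that the last key opens the way to the solution.

**Scales.** Given $\Lambda\ge1$ and $\delta\in(0,1]$, let $T=\Lambda/\delta^2$ and $J=\lfloor\log_\omega T\rfloor$. We assume throughout that

$$J\ge2,\qquad \delta(J+1)^3\le1,\qquad n\ge4J.\tag{3.1}$$

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $y=(y_0,\dots,y_J)$. The blocks $y_0,\dots,y_{J-1}$ have dimension $m=\lfloor n/(2J)\rfloor$, and $y_J$ has dimension $m_J=n-1-Jm\ge n/3$. For $0\le j\le J$ put

$$E_j=\omega^{-j},\qquad s_j=\max\{E_j^{1/2},\,\delta(J+1-j)^2\},\qquad r_j=E_j/s_j,\qquad b_j=\delta r_j .$$

From (3.1) and $\delta^2\le\Lambda E_J$ we get $r_0=1$ and, with an absolute constant $C$,

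$$\sum_jr_j^2\le\omega^2,\qquad\sum_js_j^2\le4,\qquad s_j^2\le C\Lambda E_j,\qquad b_j\le\frac{E_j}{(J+1-j)^2}.\tag{3.2}$$

Let $M_j=b_j=0$ for $j>J$, and otherwise

$$M_j=M_{j+1}+M_{j+2}+5b_j+b_{j+1}+b_{j+2}.\tag{3.3}$$

Since $E_j=E_{j+1}+E_{j+2}$, backward induction gives

$$M_j\le E_j\sum_{i=j}^J\frac{5b_i+b_{i+1}+b_{i+2}}{E_i}\le14E_j.$$

**The keys.** Consider the following tree of binary words, rooted at the empty word $\emptyset$. A word is a *leaf* if it has length $J$ or ends with $11$. Any other word $w$ of the tree is a *node*, with children $w0$ and $w1$. A node of length $j-1$ has *level* $j$ and carries a key $p_w$, which is a unit vector in block $j$. An extra symbol $*$ has level $0$ and carries a key $p_*$, which is a unit vector in block $0$.

List the tree so that each node $w$ comes after the subtree of $w0$ and before the subtree of $w1$, and append $*$. This orders the keys. Leaves alternate with items that carry keys, and the item following a leaf is called its *target*. The target of the leaf $11$ is $*$. Any other leaf has the form $w0$, $w01$ or $w011$, and its target is $w$. So the target of a leaf of length $k$ has level between $k-2$ and $k$.

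The number of nodes of level $j$ is a Fibonacci number in $[\omega^{j-1},\omega^j]$. Hence there are at most $3T$ keys, and at least $T/3$ of them have level $J$.

**The function $G$.** For an item $w$ of level $j$ let $d_w(y)=\|y_j/r_j-p_w\|$. Put

$$\alpha_0(d)=S(10d-4),\qquad\alpha_1(d)=S(3-10d).$$

Fix smooth nonincreasing functions $\beta:[0,\infty)\to[0,1]$ and $\eta:[0,\infty)\to[0,5]$, both constant on $[0,0.1]$, such that

- $\beta'=-1$ on $[0.2,0.5]$ and $\beta=0$ on $[0.6,\infty)$;
- $\eta'=-1$ on $[0.5,4]$ and $\eta=0$ on $[5,\infty)$.

For a leaf $w$ whose target $w'$ has level $i$, let $V_w=b_i\eta(d_{w'})$. For a node $w$ of level $j$, let

$$V_w=\alpha_0(d_w)V_{w0}+\alpha_1(d_w)V_{w1}+(1-\alpha_0(d_w))M_j+b_j\beta(d_w).\tag{3.4}$$

Set $V=V_\emptyset$. The value $V(0)=b_J\eta(1)$ does not depend on the keys. Define $q$ and $W_j$ by $q(0)=W_j(0)=0$ and

$$q'(s)=s\,(1-S(s-5)),\qquad W_j'(s)=\delta\,S(s/r_j-2)\,(1-S(s-6)).$$

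Finally, let

$$G(y)=q(\|y\|)+V(y)-V(0)-\sum_{j=0}^JW_j(\|y_j\|).\tag{3.5}$$

**The system.** Let $\theta\in(1,2]$. Choose $\mu\in(0,\frac12)$ so small that $a=(1+\mu^2/2)/\sqrt{1-\mu^2}$ satisfies $a^2+\mu^2<\theta^2$. Let $p\in\mathbb R^n$ be $p_*$ padded with zeros, and set

$$v=\mu e_1+\sqrt{1-\mu^2}\,p,\qquad g=ap-\mu e_1,\qquad A=I-vg^T,\qquad x^\circ=-e_1+\tfrac2\mu v .$$

Direct computation gives

$$\|v\|=1,\quad\|g\|<\theta,\quad g^Tv=1-\tfrac{\mu^2}2,\quad\|A^{-1}\|\le1+\tfrac4{\mu^2},\quad Ax^\circ=-e_1,\quad e_1^Tx^\circ=1.\tag{3.6}$$

The number $R=\|x^\circ\|+1$ depends on $\theta$ only. We take any box with

$$l_1=0,\qquad u_1\ge R,\qquad l_i\le-R,\quad u_i\ge R\quad(i\ge2).\tag{3.7}$$

The half-space $\{t\ge0\}$ is one example, and compact boxes are allowed too.

Let $\rho\in(0,\frac18]$ be a small number, to be fixed in terms of $\theta$, and let $\tau=\rho/20$. Define

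$$P(y)=\rho^2G(y/\rho),\qquad \ell(x)=g^Tx-a\rho\sqrt{\rho^2+\|y_0\|^2},\qquad\varphi(s)=\int_0^sS(s'/\tau)\,ds'.$$

With $\kappa(s)=S(s/\tau-2)$, define a curve $\gamma:\mathbb R\to\mathbb R^n$ by

$$\gamma(0)=-e_1,\qquad\gamma'(s)=\frac{1-\kappa(s)}{\sqrt{1-2s}}\,e_1+\kappa(s)v,$$

where the first term is read as zero for $s\ge3\tau$. Note that $\gamma(s)=-\sqrt{1-2s}\,e_1$ for $s\le2\tau$. The hard system is

$$F(x)=x-\gamma(h(x)),\qquad h(x)=P(y)+\varphi(\ell(x)).\tag{3.8}$$

We denote by $\mathcal H$ the family of the maps (3.8) obtained as the keys vary.

**4. Complexity analysis.** The first three lemmas concern $G$. They rely on the fact that only one branch of the tree is active near any point.

The *path* of $y$ starts at the root. From a node $w$ it moves to $w1$ if $d_w(y)<0.35$, and to $w0$ otherwise. Suppose it ends at the leaf $w_1\cdots w_k$, whose target has level $i$. Write $d_j$ for the function $d_w$ of its node of level $j$, and let $d_0=d_*$. The child not taken has coefficient zero in (3.4) throughout a neighbourhood of $y$. So near $y$ we have $V=\mathcal V(d_0,\dots,d_k)$, where

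$$\mathcal V=\sum_{j=1}^k\pi_j\big[(1-\alpha_0(d_j))M_j+b_j\beta(d_j)\big]+\pi_{k+1}b_i\eta(d_i),\qquad\pi_j=\prod_{1\le j'<j}\alpha_{w_{j'}}(d_{j'}).\tag{4.1}$$

LEMMA 4.1. *The function $G$ is $C^\infty$, and there is an absolute constant $C$ such that $|G|\le C$, $\|\nabla G\|\le C$ and $\|\nabla^2G\|\le C\Lambda$ everywhere.*

*Proof.* The function $\mathcal V$ is constant in $d_j$ for $d_j\le0.1$, so $V$ is smooth.

The $j$th term of the sum in (4.1) involves $d_1,\dots,d_j$ only. The factors of $\pi_j$ lie in $[0,1]$. Hence this term and its partial derivatives of order at most two are bounded by $CE_j$. The last term of (4.1) obeys the same bounds with $E_k$, because $i\ge k-2$. Summing geometric series gives

$$|\mathcal V|\le C,\qquad|\partial_j\mathcal V|\le CE_j,\qquad|\partial_j\partial_{j'}\mathcal V|\le CE_{\max\{j,j'\}}.$$

For the indices with $d_j\ge0.1$, the vectors $r_j\nabla d_j$ are orthonormal and $\|\nabla^2d_j\|\le10/r_j^2$. By (3.2), $\|\nabla V\|^2\le C\sum_js_j^2\le C$. Moreover,

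$$\nabla^2V=\sum_{j,j'}\partial_j\partial_{j'}\mathcal V\,\nabla d_j\nabla d_{j'}^T+\sum_j\partial_j\mathcal V\,\nabla^2d_j .$$

In the orthonormal system above, the entries of the first sum are bounded by

$$CE_{\max\{j,j'\}}\frac{s_js_{j'}}{E_jE_{j'}}\le C\Lambda\,\omega^{-|j-j'|/2},$$

so this sum has norm at most $C\Lambda$. The second sum is block diagonal, with blocks of norm at most $Cs_j^2/E_j\le C\Lambda$.

The term $q(\|y\|)$ is smooth and is bounded together with its first two derivatives. The sum in (3.5) is smooth and at most $7\delta(J+1)\le7$. Its gradient has norm at most $\delta\sqrt{J+1}\le1$. Its Hessian is block diagonal, with blocks bounded by $C\delta/r_j\le Cs_j^2/E_j\le C\Lambda$. $\square$

LEMMA 4.2. *If $\|y_0-p_*\|\ge\frac12$, there is a unit vector $z$, supported in one block, such that*

$$z^T(\nabla G(y)-y)\ge\delta/2 .$$

*If this block is block $0$, then $z$ points from $y_0$ to $p_*$.*

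*Proof.* All the $V_w$ are nonnegative. We claim that $V_{w0}\le M_j$ for every node $w$ of level $j$, and use backward induction on $j$. If $w0$ is a leaf, then $V_{w0}\le5b_j$. Otherwise (3.4) gives $V_{w0}\le M_{j+1}+b_{j+1}+V_{w01}$. If $w01$ is a leaf, then $V_{w01}\le5b_j$. If it is a node, then

$$V_{w01}\le M_{j+2}+b_{j+2}+V_{w011}\le M_{j+2}+b_{j+2}+5b_j.$$

In all cases the claim follows from (3.3).

Since $\alpha_0'\ge0\ge\alpha_1'$, we obtain $\alpha_0'(d_w)(V_{w0}-M_j)+\alpha_1'(d_w)V_{w1}\le0$. Therefore, at $y$,

$$-\partial_j\mathcal V\ge\pi_jb_j|\beta'(d_j)|\,\mathbf 1_{j\ge1}+\pi_{k+1}b_i|\eta'(d_i)|\,\mathbf 1_{j=i},\qquad0\le j\le k.\tag{4.2}$$

Let $p_0=p_*$, and let $p_j$ be the key of level $j$ on the path for $1\le j\le k$. For $j>k$ let $p_j$ be any unit vector in block $j$, and put $\partial_j\mathcal V=0$. Set $\xi_j=y_j/r_j$ and $\nu=S(\|y\|-5)$. When $\xi_j\ne p_j$, let $z_j$ be the unit vector in block $j$ pointing from $\xi_j$ to $p_j$. Then

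$$z_j^T(\nabla G(y)-y)=-\frac{\partial_j\mathcal V}{r_j}+\big(W_j'(\|y_j\|)+\nu\|y_j\|\big)c_j,\tag{4.3}$$

where $c_j=-z_j^T\xi_j/\|\xi_j\|$, and $c_j=0$ if $\xi_j=0$. For $\|\xi_j\|\ge1$ we have $c_j\ge(\|\xi_j\|-1)/(\|\xi_j\|+1)$.

Suppose that $\|\xi_j\|\ge3$ for some $j$. Then $c_j\ge\frac12$. Either $\|y_j\|\le6$ and $W_j'=\delta$, or $\|y_j\|>6$ and $\nu=1$. So (4.3) is at least $\delta/2$.

Otherwise $\|y\|<3\omega<5$ and $\nu=0$. Since $W_j'$ vanishes when $\|\xi_j\|\le2$, the last term of (4.3) is nonnegative. Two cases remain.

- Some $j\in\{1,\dots,k\}$ has $d_j\in[0.2,0.5]$. For the least such $j$ we have $\pi_j=1$ and $\beta'(d_j)=-1$. By (4.2), (4.3) is at least $b_j/r_j=\delta$.
- There is no such $j$. Then $\pi_{k+1}=1$. Also $d_i\ge\frac12$, because either $i=0$ or the path leaves the target through its child ending in $0$. As $d_i<4$, we have $\eta'(d_i)=-1$. So (4.3) is at least $\delta$ for $j=i$. $\square$

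We now show that $p_*$ is expensive to find. For $G$, a forward query at $(y,z)$ returns $G(y)$ and $\nabla G(y)^Tz$, and a full query returns $G(y)$ and $\nabla G(y)$. All points $y$ are allowed. We say that $y$ *hits* a key $p_w$ of level $j$ if $p_w^Ty_j>\rho\|y_j\|$.

LEMMA 4.3. *Let $\rho\in(0,\frac12]$, and let the keys be independent and uniform on their spheres. There is $C_\rho$ such that the following holds for $n\ge C_\rho J^2$. If a method queries $G$ with budget $(N_1,N_2)$ and $N_2+N_1/n\le\rho^2T/2500$, then with probability at least $\frac34$ neither its query points nor its output hit $p_*$.*

*Proof.* Condition on the seed, and treat the output as one more forward query. We use the bound [1, Lemma 2.2]

$$\Pr(\zeta^Tz>s)\le e^{-m's^2/2},\qquad s\in(0,1),\tag{4.4}$$

valid for a fixed unit vector $z$ and for $\zeta$ uniform on the unit sphere of $\mathbb R^{m'}$. Let $B=\lfloor\rho^2m_J/64\rfloor$. For large $C_\rho$ we have $B\ge\max\{3,\rho^2n/400\}$.

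*A simulated run.* We divide the run into phases. A phase ends after one full query or after $B$ forward queries, whichever comes first. In phase $k$ the *current* key is the $k$th key of level $J$, and the keys preceding it are *disclosed*. The number of completed phases is at most $N_2+(N_1+1)/B<T/3$. So the keys of level $J$ are never exhausted, and $p_*$ is never disclosed.

In each phase we answer according to a modified function $\tilde G$. It is obtained by replacing (3.4) with $V_w=V_{w0}$ at every node whose key is not disclosed. The leaves are unchanged.

If $d_w(y)\le0.6$ for a node $w$ of level $j$, then $y_j\ne0$ and $p_w^Ty_j\ge0.8\|y_j\|$, so $y$ hits $p_w$. If $d_w(y)>0.6$, then (3.4) reads $V_w=V_{w0}$ near $y$. Hence $\tilde G=G$ near every point that hits no undisclosed key. By induction, the simulated and the true runs coincide unless some simulated query hits an undisclosed key. It suffices to bound the probability of this event.

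A leaf contributes to $\tilde G$ only if every move $w\to w1$ on the way to it occurs at a node with a disclosed key. The last such node immediately precedes the leaf in the list. If there is none, the leaf is the first item. In both cases the key of its target is disclosed or current.

Thus $\tilde G$ does not depend on the keys after the current key $\zeta$. It depends on $\zeta$ only through $\|y_J/r_J-\zeta\|$. In particular, the answer to a forward query is determined by the disclosed keys and by the two numbers $\zeta^Ty_J$ and $\zeta^Tz_J$.

*Later keys.* The simulated run up to the end of phase $k$ is independent of the keys after the current key of that phase. There are at most $nT$ queries and $3T$ keys. By (4.4), some query hits a key later than the current one with probability at most $3nT^2e^{-\rho^2m/2}$.

*The current key.* Fix a phase and condition on its disclosed keys. These determine the run before the phase, and $\zeta$ is still uniform. The queries of the phase involve at most $2B$ vectors $y_J,z_J$. Each is a function of the inner products of $\zeta$ with the earlier ones, because a full query ends the phase. Orthonormalize these vectors in order, and complete them to $2B$ orthonormal vectors.

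By rotational invariance, applied one vector at a time, the resulting $2B$ inner products are distributed as the first $2B$ coordinates of $\zeta$. A hit forces their Euclidean norm to exceed $\rho$. The unit sphere of $\mathbb R^{2B}$ has a $\frac12$-net with at most $5^{2B}$ points. So by (4.4) a hit has probability at most

$$5^{2B}e^{-\rho^2m_J/8}\le e^{-\rho^2m_J/16}\le e^{-\rho^2n/48}.$$

The total probability is at most $3nT^2e^{-\rho^2m/2}+3Te^{-\rho^2n/48}$. We have $\log T\le J+1$ and $4m\ge n/J\ge\max\{C_\rho J,\sqrt{C_\rho n}\}$. Hence the total is at most $\frac14$ for large $C_\rho$. $\square$

We turn to the system (3.8). In the next two proofs, the constants in $O(\cdot)$ depend on $\theta$ only. In particular they do not depend on $\rho$, $\Lambda$, $\delta$, $n$ or the keys.

By Lemma 4.1, $P=O(\rho^2)$ and $\nabla P=O(\rho)$. We take $\rho$ so small that $|P|\le\tau$. Then $h\ge-\tau$. Since $s-\tau\le\varphi(s)\le s$ for $s\ge0$,

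$$|h-\max\{\ell,0\}|\le2\tau,\qquad\text{and}\qquad h>2\tau\ \Rightarrow\ \ell>\tau\ \Rightarrow\ \varphi'(\ell)=1.\tag{4.5}$$

The definitions also give

$$\ell=g^Tx+O(\rho(1+\|x\|)),\qquad\nabla h=\varphi'(\ell)g+O(\rho),\tag{4.6}$$

$$\gamma(h)=-e_1+hv+O(\rho),\qquad\gamma'(h)=(1-\kappa(h))e_1+\kappa(h)v+O(\rho).\tag{4.7}$$

LEMMA 4.4. *Let $\rho$ be sufficiently small in terms of $\theta$, and let $K_\theta=1+8/\mu^2$. Every $F\in\mathcal H$ is $C^\infty$ and has $F(0)=e_1$. On all of $\mathbb R^n$, $F'-I$ has rank at most one, $\|F'-I\|\le\theta$ and $\|F'^{-1}\|\le K_\theta$. Moreover $F'$ is Lipschitz with constant $C_1\Lambda$, where $C_1\ge1$ depends on $\theta$ and $\rho$ only.*

*Proof.* Since $P(0)=0$ and $\ell(0)<0$, we have $h(0)=0$ and $F(0)=e_1$. Next, $F'=I-\gamma'(h)\nabla h^T$. By (3.6), (4.6) and (4.7),

$$\|F'-I\|\le\|g\|+O(\rho)\le\theta,$$

$$\nabla h^T\gamma'(h)=\varphi'(\ell)\big[-(1-\kappa)\mu+\kappa(1-\tfrac{\mu^2}2)\big]+O(\rho)\le1-\tfrac{\mu^2}4 .$$

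The Sherman-Morrison formula gives the bound on the inverse. Finally, $\gamma'$, $\nabla h$, $\nabla\ell$ and $\nabla^2\ell$ are $O(1)$, while $\gamma''(h)$ and $\varphi''$ are $O(1/\rho)$ and $\nabla^2P=O(\Lambda)$. This gives the Lipschitz bound. $\square$

LEMMA 4.5. *Let $\rho$ be sufficiently small in terms of $\theta$. There is $c_1\in(0,1]$, depending on $\theta$ and $\rho$ only, such that for every $F\in\mathcal H$ and every box (3.7) we have $\chi\ge c_1\delta\|F\|$ on $\Omega$ and $\chi>0$ on the boundary of $\Omega$.*

*Proof.* In the interior, $\chi\ge\|F\|/K_\theta$. Let $x$ be a boundary point, so that $t=0$ or $\|x\|\ge R$. Since $\|F(x)\|\le1+3\|x\|$, it suffices to bound $\chi(x)$ below by a positive multiple of $\delta(1+\|x\|)$. We use

$$\nabla f=F-(\gamma'(h)^TF)\nabla h\tag{4.8}$$

and distinguish four cases.

*Case 1: $h\ge3\tau$.* By (3.6) and the choice of $R$, we have $x^\circ\in\Omega$ and $\|x-x^\circ\|\ge1$. Hence $1+\|x\|\le(R+1)\|x-x^\circ\|$. Here $\varphi'=\kappa=1$, so (4.5)–(4.7) give

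$$F'(x)=A+O(\rho),\qquad F(x)=A(x-x^\circ)+O(\rho\|x-x^\circ\|).$$

Therefore $\nabla f^T(x-x^\circ)=\|A(x-x^\circ)\|^2+O(\rho\|x-x^\circ\|^2)$. The bound on $\|A^{-1}\|$ and (2.1) give the claim.

*Case 2: $h<3\tau$ and $\|x\|\ge R$.* Now $F=x+e_1+O(\rho)$. If $\varphi'(\ell)\ne0$, then $0<\ell<5\tau$ by (4.5). So (4.6) gives $x^T\nabla h=O(\rho\|x\|)$ in all cases. It follows that

$$\nabla f^Tx=\|x\|^2+t+O(\rho\|x\|^2)\ge\tfrac12\|x\|^2,$$

and (2.1) with $x'=0$ gives the claim.

In the remaining cases $t=0$ and $\|x\|<R$. Only the bound $t\ge0$ is active, so $\chi\ge\|\nabla_yf\|$.

*Case 3: $2\tau<h<3\tau$.* By (4.5), $\varphi'=1$ and $\ell=O(\rho)$. Hence $p^Tx=O(\rho)$. Since $F=x+e_1+O(\rho)$, we get $p^TF=O(\rho)$ and $\gamma'^TF=1-\kappa+\kappa\mu+O(\rho)$. Also $p^T\nabla h=a+O(\rho)$, with $a\ge1$. By (4.8), $p^T\nabla f\le-\mu/2$.

*Case 4: $h\le2\tau$.* Here $F=(\sqrt{1-2h},\,y)$ and $\gamma'^TF=1$ exactly. With $\hat y=y/\rho$, (4.8) becomes

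$$-\nabla_yf=\rho\,(\nabla G(\hat y)-\hat y)+\varphi'(\ell)\nabla_y\ell .$$

By (4.5), $\ell(x)\le4\tau=\rho/5$. On the other hand, any point with $t=0$ and $\|\hat y_0-p_*\|\le\frac12$ has $\ell\ge a\rho(\frac12-2\rho)\ge\rho/4$. So Lemma 4.2 applies at $\hat y$ and provides a vector $z$.

If $z$ is not in block $0$, then $z^T\nabla_y\ell=0$. If it is in block $0$, it points to a place where the concave function $\ell$ is larger, so $z^T\nabla_y\ell>0$. In both cases $-z^T\nabla_yf\ge\rho\delta/2$. $\square$

The main result now follows.

THEOREM 4.1. *For every $\theta>1$ there are positive constants $K_\theta,R,c,C$, depending on $\theta$ only, with the following property. Let $L,\sigma,n$ satisfy (1.2), and let $\Omega$ satisfy (3.7). Then there is a family $\mathcal H\subset\mathcal P(\Omega,\theta,K_\theta,L,\sigma)$ of $C^\infty$ maps on $\mathbb R^n$ such that:*

*(i) Every $F\in\mathcal H$ satisfies Assumptions 1 and 2 on all of $\mathbb R^n$, and $F'-I$ has rank at most one everywhere. The map $F$ has exactly one zero, which is interior to $\Omega$.*

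*(ii) For every feasible method with budget $(N_1,N_2)$ such that*

$$N_2+N_1/n\le cL/\sigma^2,$$

*there is $F\in\mathcal H$ on which, with probability at least $\frac34$, the output $x$ satisfies $\|F(x)\|>\frac12$ and $\chi(x)>\sigma/2$.*

*(iii) Within $\mathcal H$, the zero of $F$ is determined by the value of $F$ at the infeasible point $-e_1$. This point is the Newton iterate from $x_0=0$.*

*Proof.* The class grows with $\theta$, so we may assume $\theta\le2$. Fix $\rho$ as required by Lemmas 4.4 and 4.5. Put $\Lambda=L/C_1$ and $\delta=\sigma/c_1$, so that $T=(c_1^2/C_1)L/\sigma^2$. We have

$$\sigma\log^3(L/\sigma^2)\le4\sigma\log^3L+32\sigma\log^3(1/\sigma).$$

Hence, for small $c$ and large $C$, (1.2) implies $\Lambda\ge1$, $\delta\le\frac12$, (3.1) and $n\ge C_\rho J^2$. By Lemmas 4.4 and 4.5, the family $\mathcal H$ of §3 lies in the stated class.

By Theorem 2.1, $F$ has a zero in $\Omega$. There $\chi=0$, so the zero is interior by Lemma 4.5. A $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a homeomorphism, by Hadamard's theorem [12, 5.3.10]. So the zero is unique, and Lemma 4.4 gives the rest of (i).

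To prove (ii), draw the keys as in Lemma 4.3 and define

$$\tilde F(t,y)=\big(t+\sqrt{1-2P(y)},\ y\big).$$

If $t\ge0$ and $y$ does not hit $p_*$, then $\ell(x)<0$. In that case $F=\tilde F$ near $x$, and $\|F(x)\|\ge\sqrt{1-2\tau}>\frac12$.

Run the method on $\tilde F$. Each query can be answered with one query of the same type to $G$ at $y/\rho$, and $y/\rho$ hits $p_*$ exactly when $y$ does. For small $c$, Lemma 4.3 applies. With probability at least $\frac34$, neither the query points nor the output hit $p_*$. On this event the run is also the run on $F$, and the output has $\|F\|>\frac12$. By Fubini's theorem, some fixed choice of keys gives $\|F\|>\frac12$ with probability at least $\frac34$ over the seed. The bound on $\chi$ follows from Assumption 3.

For (iii), note that $F(0)=e_1$ and $F'(0)e_1=e_1$, so the Newton iterate is $-e_1$. The number $h(-e_1)=\varphi(\mu-a\rho^2)$ exceeds $3\tau$ for small $\rho$. Hence block $0$ of $F(-e_1)$ is a negative multiple of $p_*$, and it determines $p_*$. The zero $x^*=\gamma(h(x^*))$ lies in the plane spanned by $e_1$ and $p$. On this plane $y_j=0$ for $j\ge1$, so $V=V(0)$. Thus the restriction of $F$ to the plane depends on $p_*$ only, and so does $x^*$. $\square$

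**5. Applications.** We first combine the upper and lower bounds.

COROLLARY 5.1. *Let $\theta>1$, $K\ge K_\theta$ and $\exp(-L/\sigma^2)\le\epsilon\le\frac12$, and assume (1.2) and (3.7). Consider feasible methods that reach $\|F\|\le\epsilon$ with probability at least $\frac12$ on every problem of $\mathcal P(\Omega,\theta,K,L,\sigma)$. With constants depending on $\theta$ and $K$ only, the least number of queries is*

- *$\Theta(L/\sigma^2)$ if full queries are allowed;*
- *$\Theta(nL/\sigma^2)$ if only forward queries are allowed.*

*The second estimate remains true if an exact solve $F'(x)^{-1}z$, with $x\in\Omega$, also counts as one forward query.*

*Proof.* Apply Theorems 2.1 and 4.1. For $F\in\mathcal H$, the matrix $F'(x)$ has a minimal polynomial of degree at most two. So GMRES computes $F'(x)^{-1}z$ exactly from two products, and exact solves change the count by a factor of at most two. $\square$

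**Matrix-free globalization.** Fix $L$ and $\sigma$ satisfying the first two conditions of (1.2), and let $n$ grow. With transposed products, a bounded number of queries reduces the residual norm to $\frac12$. Without them, $\Omega(n)$ queries are necessary. This applies to every choice of subspace, merit function, scaling or continuation strategy, and to finite differences at feasible points. So the obstacle noticed in [3] belongs to the problem itself.

The obstacle is due entirely to feasibility. Suppose the bound is ignored, and Newton steps are damped by the factor $\lambda=\min\{1,1/(K_\theta^2L\|F_k\|)\}$. Then

$$\|F_{k+1}\|\le(1-\lambda)\|F_k\|+\tfrac12K_\theta^2L\lambda^2\|F_k\|^2 .$$

Thus Newton-GMRES reaches $\|F\|\le\frac12$ on $\mathcal H$ with $O(L)$ products, whatever $n$ and $\sigma$ are.

Theorem 2.1(ii) shows what a preconditioner has to achieve. Bringing the Jacobians within distance $1$ of the identity removes the obstacle. No larger distance does so for all $K$, even when GMRES terminates in two steps.

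**The cost of a single bound.** Assumptions 1 and 2 and the absence of spurious stationary points do not imply a polynomial cost.

COROLLARY 5.2. *For every $\theta>1$ there are $K,L,c'>0$ such that the following holds for all large $n$. There is a family of systems on $\{x:x_1\ge0\}$ with $\|F(0)\|=1$ that satisfy Assumptions 1 and 2, and whose only stationary point is an interior solution. Every feasible method that reaches $\|F\|\le\frac12$ on each of them with probability at least $\frac12$ needs at least $\exp(c'\sqrt n)$ queries, even if all queries are full.*

*Proof.* In Theorem 4.1 take $L=C$ and $\sigma=\exp(-c'\sqrt n)$, with $c'$ small. $\square$

**Unconstrained minimization.** Take $\Lambda=1$, $\rho=\frac12$ and $\psi(y)=\frac12\|y\|^2-G(y)$. By Lemma 4.1, the initial gap of $\psi$ and the Lipschitz constant of its gradient are bounded by absolute constants. By Lemma 4.2, $\|\nabla\psi(y)\|\ge\delta/2$ unless $y$ hits $p_*$. Lemma 4.3 then shows that, for small $\epsilon$, finding an $\epsilon$-stationary point of a smooth function takes $\Omega(n\epsilon^{-2})$ exact values as soon as $n\ge C\log^2(1/\epsilon)$. The corresponding bound in [15], proved there for functions that are also globally Lipschitz, requires $n$ at least of order $\epsilon^{-2}\log(1/\epsilon)$.

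We have not determined the complexity outside the range (1.2), nor its sharp dependence on $\theta$ and $K$. The bounds concern black-box access in the worst case. They do not exclude savings from additional known structure, such as a sparsity pattern that allows the Jacobian to be recovered from a few products.

#### REFERENCES

[1] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1-58.

[2] S. Bellavia, M. Macconi, B. Morini, *An affine scaling trust-region approach to bound-constrained nonlinear systems*, Appl. Numer. Math., 44 (2003), pp. 257-280.

[3] S. Bellavia, B. Morini, *Subspace trust-region methods for large bound-constrained nonlinear equations*, SIAM J. Numer. Anal., 44 (2006), pp. 1535-1555.

[4] P.N. Brown, Y. Saad, *Hybrid Krylov methods for nonlinear systems of equations*, SIAM J. Sci. Stat. Comput., 11 (1990), pp. 450-481.

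[5] P.N. Brown, Y. Saad, *Convergence theory of nonlinear Newton-Krylov algorithms*, SIAM J. Optim., 4 (1994), pp. 297-330.

[6] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71-120.

[7] J. Chen, C. Vuik, *Globalization technique for projected Newton-Krylov methods*, Int. J. Numer. Methods Eng., 110 (2017), pp. 661-674.

[8] M. Dereziński, E.N. Epperly, R.A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[9] D. Halikias, M.E. Hochstenbach, A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335.

[10] H. Karimi, J. Nutini, M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition*, in Proc. ECML PKDD, 2016, pp. 795-811.

[11] B. Morini, M. Porcelli, Ph.L. Toint, *Approximate norm descent methods for constrained nonlinear systems*, Math. Comp., 87 (2018), pp. 1327-1351.

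[12] J.M. Ortega, W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[13] W. Ou, A. Paudice, X. Wang, *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization*, arXiv:2612.42959.

[14] H. Su, L. Zhang, J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946.

[15] Y. Xia, X.-T. Yuan, *On global joint lower bounds in zeroth-order nonconvex optimization*, arXiv:2610.19652.

[16] N. Yudin, A. Gasnikov, *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355.

[17] P. Yue, C. Fang, Z. Lin, *On the lower bound of minimizing Polyak-Łojasiewicz functions*, in Proc. COLT, 2023.

[18] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin, *Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls*, arXiv:2610.00275.

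[19] H. Zhou, C. Liu, T. Suzuki, *Gradient descent is optimal for nonconvex optimization when $d\ge7$*, arXiv:2612.39689.
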